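# When Does Regression Suffice for RL with Rich Observations? A Characterization via Two-Sided Lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which latent dynamics allow reinforcement learning in block MDPs to be reduced to ordinary regression. This answers a question of Golowich, Moitra and Rohatgi in the black-box model. The only obstruction is a merging of latent states that is almost invisible both forward and backward in time, yet destroys the optimal value. If no such merging exists, alternating regression and clustering steps finds a near-optimal policy in polynomial time. If one exists, no efficient learner succeeds, even one that knows the latent model and may ask arbitrary questions about the decoder class of each level. As an application, regression suffices after a small random perturbation of any reachable, everywhere stochastic latent model whose nonzero transition probabilities are not too small.

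## 1 Introduction

In a block MDP, rich observations are emitted by a few hidden states. Such problems can always be solved with polynomially many samples (Jiang et al., 2017), so the remaining difficulty is computational. It is usually measured by the supervised learning oracle that an algorithm needs.

The simplest oracle regresses a label on a single observation. It is necessary for reward maximization (Golowich et al., 2024a), but not sufficient (Golowich et al., 2024b). General algorithms instead regress on pairs of observations (Misra et al., 2020; Mhammedi et al., 2023), and for reward-free exploration this is unavoidable in the worst case (Rohatgi and Foster, 2025).

Golowich et al. (2024b, Section 1.4) therefore ask for the most general family of block MDPs that can be solved with the basic regression oracle, and for the structure that makes RL harder than regression. They list three easy cases: horizon one, deterministic dynamics, and exploratory data. They also identify one source of hardness, namely that all action sequences induce the same state distribution. Du et al. (2019) give a further easy case, separable dynamics. To our knowledge, no condition was known to be both necessary and sufficient.

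We give such a condition. To each latent MDP we attach a number, its *lumping margin*, which depends only on the transition and reward tables. We show that an inverse-polynomial margin is:

*Sufficient:* One algorithm, using only improper and well-specified regression, runs in time polynomial in the inverse margin. It assumes neither separability nor reachability.

*Necessary:* Every learner needs a number of episodes proportional to the inverse margin, or a number of oracle calls proportional to the size of the decoder class. This holds without cryptographic assumptions, for every oracle that examines one level at a time.

*Typical:* Under the conditions of Theorem 6.3, a small random perturbation makes the margin large without creating any new transition.

The starting point is the idea of Du et al. (2019) that a hidden state can be represented by the conditional distribution of the previously decoded state and action. This vector is learned by regression and then clustered. We use it in both directions of time and repeat until the clusters stop splitting. We then show that the worst fixed point of this process limits every algorithm.

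Our statements concern black-box reductions, in the worst case over emissions and decoder classes. We make no hardness claim for any particular decoder class, and we do not optimize the polynomials. Appendix A compares our work with earlier results.

## 2 Setting and Task Definition

We write $[h]=\{1,\dots,h\}$, $U(\cdot)$ for the uniform distribution, and $\mathrm{TV}$ for total variation distance.

### 2.1 Block Markov Decision Processes

A *latent MDP* $\mathcal L$ has horizon $H\ge2$, $K\ge 2$ actions, and disjoint levels $\mathcal S_1,\dots,\mathcal S_{H+1}$ with at most $M$ states each. The first and last levels contain one state. Action $a$ in state $s\in\mathcal S_h$ yields a reward $r\sim\mathrm{Ber}(R(s,a))$ and, independently, a state $s'\sim p(\cdot\mid s,a)$ in $\mathcal S_{h+1}$. Let $V^*$ be the optimal value, and let $\mu(s)$ be the largest probability with which any policy reaches $s$.

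In a *block MDP* (BMDP) over $\mathcal L$, the agent sees rewards and contexts $x_h\sim q(\cdot\mid s_h)$ in a set $\mathcal X_h$, but not states. Each level has an indexed class $\mathcal F_h$ of maps $\mathcal X_h\to\mathcal S_h$, one of which always recovers $s_h$ from $x_h$. We write $|\mathcal F|$ and $|\mathcal X|$ for the largest sizes over levels.

### 2.2 Oracles and Tractability

The learner accesses the classes only through an oracle. Our algorithm uses a weak oracle, and our lower bound allows a strong one.

**Definition 2.1 (Regression oracle).** The input is an accuracy $\alpha$ and $\mathrm{poly}(M,\log|\mathcal F|,1/\alpha)$ i.i.d. pairs $(x,y)\in\mathcal X_h\times\{0,1\}$, where $\mathbb E[y\mid x]$ depends only on the latent state of $x$. The output is any predictor $\hat g$ with $\mathbb E\,|\hat g(x)-\mathbb E[y\mid x]|\le\alpha$. The expectation is over the sample and a fresh $x$.

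**Definition 2.2 (Level oracle).** The learner names a level $h$ and asks any yes/no question about $\mathcal F_h$. The question may depend on everything seen so far.

By standard uniform convergence, least squares over $\{g\circ f:f\in\mathcal F_h,\ g:\mathcal S_h\to[0,1]\}$ is a regression oracle. A level oracle can simulate it. It takes $\lceil\log_2|\mathcal F|\rceil$ questions to find the index of a minimizer, and $\lceil\log_2M\rceil$ questions to evaluate a decoder at a context.

The same simulation gives exact agnostic risk minimization for any loss on any data set, including cost-sensitive classification. Data sets that mix levels are covered, since the minimization splits over levels.

**Definition 2.3 (Tractability).** A family of latent MDPs is *tractable* with an oracle if, for every $\epsilon\in(0,1)$ and every BMDP over a member of the family, a learner outputs a policy of expected value at least $V^*-\epsilon$. Its numbers of episodes, oracle calls and predictor evaluations must be polynomial in $M,K,H,1/\epsilon,\log|\mathcal F|$ and $\log|\mathcal X|$. This includes the calls made by the output policy in one episode.

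In the *reward-free* variant, $R\equiv0$. The learner outputs polynomially many policies. With probability at least $2/3$, they must form an $\epsilon$-policy cover: each state $s$ is reached by one of them with probability at least $\mu(s)-\epsilon$.

## 3 Lumping Approach

### 3.1 Two-Sided Lumpings

A *lumping* $(c,\rho)$ partitions each level into *colors*, where $c(s)$ is the color of $s$. It also assigns weights $\rho(s)\ge0$ that form a distribution $\rho_z$ on each color $z$. Write $p^c(\cdot\mid s,a)$ for the law of the next color. The *quotient MDP* has the colors as its states, with

$$\bar p(\cdot\mid z,a)=\sum_{s\in z}\rho(s)\,p^c(\cdot\mid s,a),\qquad \bar R(z,a)=\sum_{s\in z}\rho(s)R(s,a).$$

Bars denote quantities in the quotient, such as $\bar V^*$ and $\bar\mu$. We also set $\lambda(s)=\rho(s)\,\bar\mu(c(s))$.

The *backward* and *forward errors* of a lumping are

$$B(z,a)=\mathrm{TV}\Big(\sum_{s\in z}\rho(s)p(\cdot\mid s,a),\ \sum_{z'}\bar p(z'\mid z,a)\rho_{z'}\Big),\qquad F(z,a)=\sum_{s\in z}\rho(s)\varphi(s,a),$$

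where

$$\varphi(s,a)=|R(s,a)-\bar R(c(s),a)|+\mathrm{TV}\big(p^c(\cdot\mid s,a),\,\bar p(\cdot\mid c(s),a)\big).$$

When $B=0$, the previous color and action say nothing about which state of the current color is occupied. When $F=0$, the same holds for the reward and the next color.

**Definition 3.1 (Defect and margin).** The *defect* of a lumping is

$$\max_\psi\ \bar{\mathbb E}^\psi\sum_{h=1}^H\big(B(z_h,a_h)+F(z_h,a_h)\big),$$

where $\psi$ ranges over policies of the quotient. Its *loss* is $V^*-\bar V^*$. The *lumping margin* $\gamma_\epsilon(\mathcal L)$ is the infimum of the defects of lumpings with loss greater than $\epsilon$, capped at $1$. In the reward-free variant, the loss is $\max_s(\mu(s)-\lambda(s))$.

The defect counts errors only where policies of the quotient go. A lumping can therefore have a tiny defect and a large loss.

### 3.2 What Colors Reveal

Let $\omega_h=(z_1,a_1,r_1,\dots,z_h)$, with $z_l=c(s_l)$, be the *visible history*, and let $\omega=\omega_{H+1}$. A *color policy* acts on the visible history alone. For such policies, even the complete visible trajectory reveals almost nothing about a single state beyond its color.

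**Lemma 3.1.** *Fix a lumping of defect $\eta$, a color policy, and $h\in[H+1]$.*

1. *The law of $(\omega_h,s_h)$ is within $\eta$ in total variation of the law obtained by drawing $\omega_h$ in the quotient and then $s_h\sim\rho_{z_h}$.*
2. $\mathbb E\ \mathrm{TV}\big(\mathbb P(s_h\in\cdot\mid\omega),\,\rho_{z_h}\big)\le3H\eta$.

Two consecutive states may remain strongly dependent given $\omega$. Regression on pairs can exploit this dependence, while we will see that a level oracle cannot. This leads to our main result.

**Theorem 3.1 (Characterization).** *For any family of latent MDPs, the following are equivalent.*

1. *There is a polynomial $P$ with $\gamma_\epsilon(\mathcal L)\ge1/P(M,K,H,1/\epsilon)$ for all members $\mathcal L$ and all $\epsilon\in(0,1)$.*
2. *The family is tractable with any regression oracle, by a polynomial-time learner that is not told $\mathcal L$.*
3. *The family is tractable with a level oracle, by a computationally unbounded learner that is told $\mathcal L$.*

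*The same holds for the reward-free variant.*

## 4 Algorithm for BMDPs with a Margin

The algorithm has one accuracy parameter $\zeta$. It keeps a mixture $\nu$ of deterministic policies, learns decoders $\hat f_h:\mathcal X_h\to\{0,\dots,M\}$ under $\nu$, and uses them to enlarge $\nu$.

For $2\le h\le H+1$, let $\mathcal D_h$ be the following experiment: draw $\pi\sim\nu$, follow it for $h-2$ steps, and then act uniformly. For $h\le H$, the *label* of $x_h$ is

$$y=\big(\hat f_{h-1}(x_{h-1}),\ a_{h-1},\ u,\ a_h,\ r_h,\ \hat f_{h+1}(x_{h+1})\big),\qquad u=\mathbf 1[a_{h-1}=\pi(x_{h-1})].$$

It takes at most $L=4K^2(M+1)^2$ values.

Given $s_h$, the label is independent of $x_h$. Let $\mathbf b(s)$ be its law given $s_h=s$. Regressing the label on $x_h$ is thus well specified, however poor the current decoders are. The marginal of $\mathbf b(s)$ on the first two coordinates is the backward probability vector of Du et al. (2019).

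Set

$$\tau=\frac{\zeta^2}{2L},\qquad\kappa=\frac{\zeta^4}{16M},\qquad I=\lceil1/\kappa\rceil,\qquad\alpha=\frac{\kappa\tau}{IL},\qquad T=MH\lceil\log_2(1/\zeta)\rceil+1.$$

> **Algorithm 1: Decode($\nu$)**
>
> Set every $\hat f_h\equiv1$ and draw $t\sim U(\{0,\dots,I-1\})$. Perform $t$ rounds and return the decoders. Each round updates all levels $h=2,\dots,H$, using the decoders of the previous round and fresh samples from $\mathcal D_h$.
>
> **(1) Regression step.** For each label value $y$, regress its indicator on $x_h$ with accuracy $\alpha$, obtaining $\hat g_y$.
>
> **(2) Clustering step.** Draw $\xi\sim U([0,\tau])$. Define the *signature* of $x$ as $\big(\hat f_h(x),(\lfloor(\hat g_y(x)+\xi)/\tau\rfloor)_y\big)$. Draw $\lceil M/\kappa^2\rceil$ contexts, and give their (up to) $M$ most frequent signatures distinct numbers in $[M]$. All other signatures get the number $0$. The new $\hat f_h(x)$ is the number of the signature of $x$.

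Let $\nu'_h$ be the law of $s_h$ under $\mathcal D_h$. Given a coloring $c$, let $\rho_z$ be $\nu'_h$ conditioned on $z$, chosen arbitrarily if $z$ has mass zero. To *resample* a state $s$ means to replace it by an independent draw from $\rho_{c(s)}$.

**Claim 4.1.** *With probability at least $1-2H\zeta$, there is a coloring $c$ with values in $\{0,\dots,M\}$ such that the decoders returned by Algorithm 1 satisfy the following under each $\mathcal D_h$, $2\le h\le H$.*

- *Accuracy: $\mathbb P[\hat f_h(x_h)\ne c(s_h)]\le\zeta$.*
- *Stability: resampling $s_h$ changes the law of $(y,s_h)$ by at most $\zeta$ in total variation.*

> **Algorithm 2: Exploration by Two-Sided Decoding**
>
> Let $\Pi_0$ contain one constant policy. For epochs $i=1,\dots,T$:
>
> **(1) Decoding.** Let $\nu$ be the uniform mixture of $U(\Pi_0),\dots,U(\Pi_{i-1})$, and let $\hat f=\mathrm{Decode}(\nu)$.
>
> **(2) Model fitting.** For each $h\in[H]$, draw $\lceil L/\zeta^4\rceil$ samples of $(\hat f_h(x_h),a_h,r_h,\hat f_{h+1}(x_{h+1}))$ from $\mathcal D_{h+1}$. Let $\hat p$ and $\hat R$ be the empirical conditional frequencies, chosen arbitrarily where undefined.
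>
> **(3) Dynamic programming.** In the fitted model, compute a deterministic optimal policy. For each $h\in[H]$ and index $z\in\{0,\dots,M\}$, also compute a deterministic policy $\psi_{h,z}$ that maximizes the probability of $z_h=z$. Let $\Pi_i$ consist of these policies composed with $\hat f$.
>
> Return $\Pi=\bigcup_i\Pi_i$, and the policy $\hat\pi\in\Pi$ with the best average reward over $\lceil1/\zeta\rceil$ fresh episodes each.

The next theorem holds for every BMDP.

**Theorem 4.1 (Guarantee for Algorithm 2).** *Let $\eta\in(0,1)$ and $\zeta=(\eta/(C_0MKH))^{12}$, for a large absolute constant $C_0$. Algorithm 2 runs in time $\mathrm{poly}(M,K,H,\log|\mathcal F|,1/\eta)$, counting oracle calls, predictor evaluations and arithmetic at unit cost. With probability at least $1-\eta$, there is a lumping of defect at most $\eta$ such that*

$$V^{\hat\pi}\ge\bar V^*-\eta\qquad\text{and}\qquad\max_{\pi\in\Pi}\mathbb P^\pi(s)\ge\lambda(s)-\eta\quad\text{for all }s.$$

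*In particular, if $\eta<\gamma_\epsilon(\mathcal L)$, then $V^{\hat\pi}\ge V^*-\epsilon-\eta$.*

## 5 Lower Bound for BMDPs without a Margin

Conversely, suitable emissions confine a learner to the quotient of any lumping of small defect. Each context displays its color, and the true decoder is hidden among many random ones.

**Theorem 5.1 (Lower bound).** *Fix $\mathcal L$, a lumping of defect $\eta$, and integers $N,Q,J\ge1$. There is a distribution over BMDPs over $\mathcal L$, with $|\mathcal F|=J$ and $|\mathcal X|\le MN(M+N)J$, with the following property. Any learner that uses $N$ episodes and $Q$ level questions has expected reward in its last episode at most*

$$\bar V^*+4NH^3\eta+2H^2\sqrt{Q/J}.$$

If the loss exceeds $\epsilon$, an $\epsilon/2$-optimal learner therefore needs

$$N\ge\frac{\epsilon}{16H^3\eta}\qquad\text{or}\qquad Q\ge\frac{\epsilon^2|\mathcal F|}{64H^4}.\tag{1}$$

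## 6 Examples

**A hard lock.** Consider a variant of the combination lock of Misra et al. (2020). Levels $2,\dots,H$ each have two live states, numbered $0$ and $1$, and two dead states. The start state leads to a uniform live state. In live state $b$, action $b$ leads to a uniform live state. Every other move leads to a uniform dead state. Live states at level $H$ pay reward one.

Give each level a single color, and let $\rho$ be the state distribution shared by all action sequences. Then $B=0$, and $F=0$ before level $H$. At level $H$ the live states have mass $2^{2-H}$, so $\gamma_{1/2}\le2^{3-H}$ for $H\ge4$. The source of hardness found by Golowich et al. (2024b) thus corresponds to the one-color case of Theorem 5.1.

**Open-loop coverage.** The margin is large whenever fixed action sequences can reach every state.

**Theorem 6.1.** *Suppose each state $s$ is reached by some action sequence with probability at least $\mu(s)/C$. Then $\gamma_\epsilon\ge\epsilon/(3CH^2MK)$.*

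The learner need not know these sequences. The theorem covers deterministic dynamics, and problems explored by uniform play. It also covers dynamics that are arbitrary at $m$ levels and deterministic elsewhere. In that case $C=M^m$, because a deterministic latent policy has at most $M^m$ latent paths. Deterministic dynamics with a random initial state form the case $m=1$.

**Separability.** Du et al. (2019) assume that the normalized columns $p(s'\mid\cdot,\cdot)/\|p(s'\mid\cdot,\cdot)\|_1$ of distinct states in a level are at $\ell_1$ distance at least $\gamma_{\rm sep}\in(0,2]$. They also assume $\mu(s)\ge\mu_{\min}$ for all $s$.

**Theorem 6.2.** *Under these assumptions, $\gamma_\epsilon\ge\gamma_{\rm sep}\mu_{\min}^2/(4MK)$.*

**Perturbed dynamics.** Separability can fail for every choice of probabilities on a given support. For example, two states that can be entered only from the same state-action pair have equal backward vectors. The margin behaves better.

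**Theorem 6.3.** *Suppose every transition row at levels $1,\dots,H-1$ has at least two nonzero entries. Suppose also that all nonzero entries, and all $\mu(s)$, are at least $m_0$. Let $0<\sigma\le m_0/(2H)$. In each such row, draw independent $\xi_{s'}\sim U([0,1])$ on the support, let $\bar\xi$ be their average, and add $\sigma(\xi_{s'}-\bar\xi)$ to the entry of $s'$. With probability at least $1-\delta$, for all rewards and all $\epsilon\in(0,1)$,*

$$\gamma_\epsilon\ge\frac{\epsilon\,\delta\,\sigma\,m_0^4}{1536\,H^2M^2K}.$$

The hard lock satisfies these hypotheses with $m_0=1/2$. After perturbation, regression solves it in polynomial time, although uniform play still finds the reward with exponentially small probability.

## A Comparison with Related Frameworks

Rohatgi and Foster (2025) identify the weakest oracle that explores all latent models. We fix the oracle and identify the latent models. The oracle lower bound of Golowich et al. (2024b) treats a particular family and assumes pseudorandom permutations. It has the advantage that its optimal policies are succinct, whereas our decoders are random tables. Earlier positive results with single-context oracles include the separable case of Du et al. (2019) and the near-deterministic case of Efroni et al. (2022).

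The exact versions of our two conditions are classical. The condition $F=0$ corresponds to ordinary lumpability, or bisimulation (Buchholz, 1994; Givan et al., 2003), which is traditionally computed by partition refinement. The condition $B=0$ is the intertwining relation of Rogers and Pitman (1981).

Kinematic inseparability (Misra et al., 2020) also has a forward and a backward part. It compares states through their true neighbors, and it loses no value. Our conditions compare states only through the colors of their neighbors, and only where color policies go.

Randomly shifted rounding is standard; see, for example, Impagliazzo et al. (2022). Our outer loop follows the explore-or-exploit reasoning of Kearns and Singh (2002), with an accumulating set of policies as in Golowich et al. (2024a). The lower bound adapts rectangle and information arguments from communication complexity (Bar-Yossef et al., 2004). Dagan and Shamir (2018) study a related problem of finding hidden correlations.

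## B Proof of Lemma 3.1

Suppose $s\sim\rho_z$ and action $a$ is played. The pair $(r,s')$ has law $\sum_s\rho(s)\,\mathrm{Ber}(R(s,a))\otimes p(\cdot\mid s,a)$. Replacing $R$ by $\bar R$ costs at most $F(z,a)$ in total variation. Replacing the law of $s'$ by $\sum_{z'}\bar p(z'\mid z,a)\rho_{z'}$ then costs $B(z,a)$.

Markov kernels do not increase total variation. So the distance in part 1 grows by at most $\bar{\mathbb E}(B+F)(z_l,a_l)$ at step $l$. Summing over $l$ proves part 1.

For part 2, consider a hybrid process that follows $\mathcal L$ up to $(\omega_h,s_h)$ and then continues from $z_h$ in the quotient. Couple it with the true process. While their visible histories agree, they can be made to disagree at step $l$ with probability at most $\min\{1,\varphi(s_l,a_l)\}$. By part 1, the total probability of disagreement is at most

$$\sum_{l\ge h}\big(\bar{\mathbb E}F(z_l,a_l)+\eta\big)\le(H+1)\eta.$$

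By part 1 at level $h$, the hybrid law of $(\omega,s_h)$ is within $\eta$ of $\bar{\mathbb P}(\omega)\rho_{z_h}(s_h)$. By part 1 at level $H+1$, this is within $\eta$ of $\mathbb P(\omega)\rho_{z_h}(s_h)$. The expectation in part 2 is the distance between this last law and the true one. It is therefore at most $(H+3)\eta\le3H\eta$. ∎

## C Proof of Claim 4.1 and Theorem 4.1

### C.1 Proof of Claim 4.1

Imagine running all $I$ rounds, and fix a level $h$. We define colorings $c^t$ alongside the decoders, starting from $c^0\equiv1$. In round $t+1$, the *ideal signature* of $s$ is

$$\big(c^t(s),\ (\lfloor(\mathbf b_y(s)+\xi)/\tau\rfloor)_y\big).$$

Let $c^{t+1}(s)$ be the number that the algorithm assigns to it.

**Accuracy.** Two reals $v,v'$ are rounded differently with probability at most $|v-v'|/\tau$ over $\xi$. If the signature of $x_h$ equals the ideal signature of $s_h$, then the new decoder agrees with the new coloring. So each round adds at most $L\alpha/\tau$ to the expected probability that the two signatures differ. In every round, this expected probability is at most $IL\alpha/\tau=\kappa$, and so is the expected decoding error.

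**Mass of color 0.** There are at most $M$ ideal signatures. The numbered signatures therefore cover at least as many sampled contexts as the ideal ones do.

Let $\hat e$ be the fraction of the sample on which the two signatures differ. At most a fraction $\hat e$ of the sampled contexts get number $0$, so at most a fraction $2\hat e$ of the sampled states do. The empirical law of the states is within $\kappa$ of $\nu'_h$ in expected total variation. Hence $\mathbb E\,\nu'_h(c^{t+1}=0)\le3\kappa$.

**Stability.** Draw $s,s'$ independently from $\nu'_h$. Let $G^t$ be the probability that $c^t(s)=c^t(s')$. Let $\theta^t$ be the probability that this holds but their ideal signatures differ.

Two states share a new color only if they share an ideal signature or both get color $0$. Thus

$$G^{t+1}\le G^t-\theta^t+\nu'_h(c^{t+1}=0).$$

Summing over rounds gives $\mathbb E\,\theta^t\le1/I+3\kappa\le4\kappa$ for a uniformly random $t$.

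Let $v_z$ be the probability that two draws from $\rho_z$ have different ideal signatures, so that $\theta^t=\sum_z\nu'_h(z)^2v_z$. States with equal ideal signatures satisfy $\mathrm{TV}(\mathbf b(s),\mathbf b(s'))\le L\tau$. By convexity and Cauchy–Schwarz, resampling changes the law of $(y,s_h)$ by

$$\sum_s\nu'_h(s)\,\mathrm{TV}\Big(\mathbf b(s),\ \mathbb E_{s'\sim\rho_{c^t(s)}}\mathbf b(s')\Big)\le L\tau+\sum_z\nu'_h(z)v_z\le L\tau+\sqrt{M\theta^t}.$$

The expectation of the right side is at most $\zeta^2/2+\sqrt{4M\kappa}=\zeta^2$. Also $\kappa\le\zeta^2$. Markov's inequality and a union bound over levels finish the proof. ∎

### C.2 Local Errors

In the model-fitting step, each empirical law is within $\zeta^2$ of the truth in expected total variation. So with probability at least $1-3HT\zeta$, in every epoch Claim 4.1 holds and all these empirical laws are $\zeta$-accurate. We work on this event. At levels $1$ and $H+1$, accuracy and stability hold trivially.

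Fix an epoch, with its lumping $(c,\rho)$. Let $\nu_h$ be the law of $s_h$ under $\nu$. Define the decoding and estimation errors

$$D(z)=\mathbb P_{s\sim\rho_z,\ x\sim q(\cdot\mid s)}[\hat f_h(x)\ne z],$$

$$E(z,a)=|\hat R(z,a)-\bar R(z,a)|+\mathrm{TV}\big(\hat p(\cdot\mid z,a),\bar p(\cdot\mid z,a)\big),$$

and let $\mathrm{err}=B+F+D+E$.

**Lemma C.1.** *For each $h\in[H]$, we have $\sum_{z,a}\nu_h(z)\,\mathrm{err}(z,a)\le36K^2\zeta$.*

*Proof.* Let $\tilde\nu_h=\sum_z\nu_h(z)\rho_z$. Under $\mathcal D_h$, the event $u=1$ has probability $1/K$, and given this event $s_h\sim\nu_h$. Hence $\nu_h\le K\nu'_h$, and so $\tilde\nu_h\le K\nu'_h$. Stability, conditioned on $u=1$, gives $\mathrm{TV}(\nu_h,\tilde\nu_h)\le K\zeta$. For $h=1$ all these laws are the same point mass.

Consider the *reference experiment* that draws $s\sim\tilde\nu_h$, its context $x$, a uniform action $a$, and then $r,s',x'$. It is within $K\zeta$ of step $h$ of $\mathcal D_{h+1}$. In it, accuracy gives

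$$\mathbb P[\hat f_h(x)\ne c(s)]\le K\zeta,\qquad\mathbb P[\hat f_{h+1}(x')\ne c(s')]\le2K\zeta.$$

We bound the average of each error over $z\sim\nu_h$ and uniform $a$. The first inequality says that the average of $D$ is at most $K\zeta$.

*Backward error.* The average of $B$ equals the change in the law of $(c(s),a,s')$ when $s'$ is resampled. This law is within $2K\zeta$ of the law of $(\hat f_h(x_h),a_h,s_{h+1})$ under $\mathcal D_{h+1}$. By stability, resampling changes the latter by at most $\zeta$. So the average is at most $5K\zeta$.

*Forward error.* Resampling $s$ changes the law of $(s,a,r,\hat f_{h+1}(x'))$ by at most $K\zeta$. Indeed, the change is a weighted sum over colors, stability bounds the same sum with weights $\nu'_h(z)$, and $\nu_h(z)\le K\nu'_h(z)$.

It follows that resampling $s$ changes the law of $(s,a,r,c(s'))$ by at most $5K\zeta$. This bounds the average of each of the two terms of $F$, for a total of $10K\zeta$.

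*Estimation error.* The law of $(c(s),a,r,c(s'))$ is within $3K\zeta+K\zeta+\zeta\le5K\zeta$ of the empirical law. The average distance between two conditional laws is at most twice the distance between the joint laws. So each of the two terms of $E$ has average at most $10K\zeta$.

The four averages sum to at most $36K\zeta$. Multiplying by $K$ gives the lemma. ∎

### C.3 Proof of Theorem 4.1

**A quiet epoch.** Let $d_i(s)$ be the probability that $U(\Pi_i)$ reaches $s$. Call epoch $i$ *quiet* if $d_i(s)\le\zeta+\sum_{j<i}d_j(s)$ for all $s$.

When a state violates this inequality, the right side is below $1$ and more than doubles by the next epoch. Each state can therefore violate it at most $\lceil\log_2(1/\zeta)\rceil$ times. By the choice of $T$, some epoch $i$ is quiet. Since $|\Pi_i|\le3MH$, every $\pi\in\Pi_i$ satisfies

$$\mathbb P^\pi(s)\le3MH\big(\zeta+T\nu_h(s)\big)\qquad\text{for }s\in\mathcal S_h.\tag{2}$$

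We show that the lumping of this epoch has the stated properties.

Call an index $z$ at level $h\le H$ *good* if it is a nonempty color and $\mathrm{err}(z,a)\le\sqrt\zeta$ for all $a$. Call it *bad* otherwise. By Lemma C.1, bad colors have $\nu_h$-mass at most $36K^2\sqrt\zeta$. By (2), each policy in $\Pi_i$ visits a state of bad color with probability $O(M^2H^2K^2T\sqrt\zeta)$.

**Simulation.** Let $\psi$ be any map from the indices of each level to actions. Consider three processes: $\psi\circ\hat f$ in the BMDP, $\psi$ in the quotient, and $\psi$ in the fitted model. Kill each on arrival at a bad index, using the color $c(s_h)$ in the first process. Let $o_h,\bar o_h,\hat o_h$ be the surviving sub-probability laws at level $h\le H$. Then

$$\Big\|o_h-\sum_z\bar o_h(z)\rho_z\Big\|_1\le2H\sqrt\zeta,\qquad\|\bar o_h-\hat o_h\|_1\le2H\sqrt\zeta.\tag{3}$$

To see this, start the first process from $\rho_z$ with $z$ good. Its next state has law within $D+B\le\sqrt\zeta$ of $\sum_{z'}\bar p(z'\mid z,\psi(z))\rho_{z'}$ in total variation. Similarly, $\bar p$ and $\hat p$ differ at $z$ by at most $E\le\sqrt\zeta$. Transitions and killing do not increase $\ell_1$ distance, so these errors add over levels.

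By (3), the three probabilities of being killed differ by at most $4H\sqrt\zeta$.

**Bad indices are hard to reach.** Let $z$ be a bad index at level $h$. In the fitted model without killing, $\psi$ reaches $z$ with probability no greater than $\psi_{h,z}$ does. That probability is at most the probability that $\psi_{h,z}$ visits some bad index in the fitted model. Since $\psi_{h,z}\circ\hat f\in\Pi_i$, this is $O(M^2H^2K^2T\sqrt\zeta)$.

There are at most $2MH$ indices. Summing over the bad ones, every $\psi$ is killed in each of the three processes with probability at most

$$w=C_1M^3H^3K^2T\sqrt\zeta,$$

for an absolute constant $C_1$.

**Conclusion.** We have $B+F\le\sqrt\zeta$ on good colors and $B+F\le3$ everywhere. The maximum in the defect is attained by a map $\psi$ as above, so the defect is $O(Hw)$.

Without killing, the distances in (3) are $O(w)$. From $\rho_z$ with $z$ good, the expected one-step rewards of the three processes differ by at most $D+E\le\sqrt\zeta$. The three values of $\psi$ therefore differ by $O(Hw)$.

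Hence the optimal policy of the fitted model, composed with $\hat f$, has value at least $\bar V^*-O(Hw)$. Likewise, $\psi_{h,c(s)}\circ\hat f$ reaches $s$ with probability at least $\lambda(s)-O(w)$. The terminal state is reached by every policy.

Finally, $Hw=O\big(M^4H^5K^2\sqrt\zeta\log(1/\zeta)\big)$. For large $C_0$, all the errors above are at most $\eta/2$, and $3HT\zeta\le\eta/2$. By Hoeffding's inequality, all final value estimates are $\eta/4$-accurate with probability at least $1-\eta/2$.

Evaluating a decoder takes at most $IL$ predictor evaluations, so the running time is polynomial. ∎

## D Proof of Theorem 5.1 and Theorem 3.1

### D.1 Proof of Theorem 5.1

**Construction.** Let $n=N(M+N)J$. In each color $z$, choose positive integers $n_s$ with $\sum_{s\in z}n_s=n$ and $n_s\ge(n-M)\rho(s)$. Put $\rho^n_z(s)=n_s/n$. Then $\mathrm{TV}(\rho^n_z,\rho_z)\le M/n$.

Contexts are pairs $(z,i)$ of a color and a *name* $i\in[n]$. A *random decoder* splits the names of each color $z$ uniformly at random among the states $s\in z$, giving $n_s$ names to $s$.

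Let $\mathcal F_h=(f_{h,1},\dots,f_{h,J})$ consist of independent random decoders, and draw $j_h\sim U([J])$. All of this is independent across levels. State $s\in\mathcal S_h$ emits a uniform element of $f_{h,j_h}^{-1}(s)$. This defines a BMDP over $\mathcal L$.

In the *null experiment*, the classes and the latent dynamics are the same. However, state $s$ emits $(c(s),i)$ with an independent uniform name $i$.

Condition the null experiment on the classes, the learner's coins, all names, and all earlier episodes. The learner then follows a color policy in the current episode, so Lemma 3.1 applies to that episode.

**Lemma D.1.** *In the true and null experiments, the joint laws of the learner's transcript and all latent states are within total variation distance*

$$\Delta=3NH^2\eta+2H\sqrt{Q/J}.$$

*Proof.* We may fix the learner's coins. The transcript $\mathsf t$ lists all contexts, actions, rewards, questions and answers. Let $A_h(\mathsf t)$ be the set of classes at level $h$ that agree with the answers in $\mathsf t$. Superscripts $e\in[N]$ index episodes, and $\mathbf s$ lists all latent states.

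*Likelihood ratio.* Fix the indices $j=(j_h)$. Let $W(\mathsf t,\mathbf s)$ be the product of all latent transition and reward probabilities. Set it to zero if the colors in $\mathsf t$ do not match $\mathbf s$, or if $\mathsf t$ is inconsistent with the learner. Since the classes are independent across levels, the null and true laws are

$$\mathbb P_0(\mathsf t,\mathbf s)=W\prod_h\Pr[\mathcal F_h\in A_h]\;n^{-N},$$

$$\mathbb P_j(\mathsf t,\mathbf s)=W\prod_h\Big(\Pr\big[\mathcal F_h\in A_h,\ f_{h,j_h}(x_h^e)=s_h^e\ \text{for all }e\big]\prod_e\frac1{n_{s_h^e}}\Big).$$

Here $\Pr$ is over the classes, with $\mathsf t$ held fixed.

Let $G_h$ be the law of $(f_{h,j_h}(x_h^e))_e$ given $\mathcal F_h\in A_h$, and let $U_h=\bigotimes_e\rho^n_{z_h^e}$. The ratio $\mathbb P_j/\mathbb P_0$ equals $\prod_h\Lambda_h$, where $\Lambda_h$ is $G_h/U_h$ evaluated at $(s_h^e)_e$. Therefore

$$\mathrm{TV}(\mathbb P_j,\mathbb P_0)=\mathbb E_0\Big(1-\prod_h\Lambda_h\Big)_+\le\sum_h\mathbb E_0(1-\Lambda_h)_+.$$

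Each term involves the states of only one level, and the terms for levels $1$ and $H+1$ vanish.

Given $\mathsf t$, the formula for $\mathbb P_0$ factors over episodes. So $(s_h^e)_e$ has conditional law $P_h=\bigotimes_e\mathbb P(s_h\in\cdot\mid\omega^e)$. Each factor is the posterior of Lemma 3.1, which does not depend on the color policy used. Since $(1-\Lambda_h)_+\in[0,1]$,

$$\mathbb E_0\big[(1-\Lambda_h)_+\mid\mathsf t\big]\le\mathrm{TV}(P_h,U_h)+\mathrm{TV}(U_h,G_h).$$

*First term.* Part 2 of Lemma 3.1 gives $\mathbb E_0\,\mathrm{TV}(P_h,U_h)\le N(3H\eta+M/n)$.

*Second term.* The names at level $h$ are distinct except with probability $N^2/(2n)$. On distinct names, an unconditioned random decoder samples without replacement, which is within $N^2/(2n)$ of $U_h$. It remains to bound the effect of conditioning on $A_h$.

Conditioning changes the law of $\mathcal F_h$ by $\ln(1/\Pr[\mathcal F_h\in A_h])$ in relative entropy. The $J$ decoders are independent beforehand, so the relative entropies of their marginals sum to at most this amount. By Pinsker's inequality, the law of $f_{h,j_h}$ changes in total variation by at most

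$$\sqrt{\frac{\ln(1/\Pr[\mathcal F_h\in A_h])}{2J}},$$

on average over $j_h$. This averaging is legitimate because $\mathbb P_0$ does not depend on $j$.

In the null experiment, only the answers carry information about the classes. So $\prod_h\Pr[\mathcal F_h\in A_h]$ is the product of the conditional probabilities of the successive answers. Each answer has conditional entropy at most $\ln2$. Hence $\mathbb E_0\ln(1/\Pr[\mathcal F_h\in A_h])\le Q\ln2$.

By Jensen's inequality, each level contributes on average at most

$$3NH\eta+\frac{N(M+N)}n+\sqrt{Q/J}\le3NH\eta+2\sqrt{Q/J}.$$

Summing over levels proves the lemma. ∎

By part 1 of Lemma 3.1, the last episode of the null experiment has expected reward at most $\bar V^*+H\eta$. Adding $H\Delta$ proves Theorem 5.1. ∎

### D.2 Proof of Theorem 3.1

**1 implies 2.** Apply Theorem 4.1 with an inverse-polynomial $\eta$ smaller than both $\gamma_{\epsilon/2}$ and $\epsilon/(4H)$. The expected value is at least $V^*-\epsilon/2-\eta-H\eta\ge V^*-\epsilon$. In the reward-free variant, $\Pi$ is an $\epsilon$-policy cover with probability at least $1-\eta$.

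**2 implies 3.** A level oracle simulates least squares, as explained in Section 2.2.

**3 implies 1.** Run the learner with accuracy $\epsilon/2$, and execute its output in one final episode. Apply Theorem 5.1 with $N=Q=t$ and $J=\lceil65H^4t/\epsilon^2\rceil$.

Both $\log|\mathcal F|$ and $\log|\mathcal X|$ are then $O(\log(tMH/\epsilon))$. So some $t=\mathrm{poly}(M,K,H,1/\epsilon)$ exceeds the learner's budget on these instances. The second alternative in (1) fails. Every lumping with loss greater than $\epsilon$ therefore has defect at least $\epsilon/(16H^3t)$.

For the reward-free variant, take a lumping of defect $\eta$ and a state $s$ with $\lambda(s)<\mu(s)-\epsilon$. We may assume $\eta\le\epsilon/8$. Run the learner with accuracy $\epsilon/2$ and budget $t$. Then execute each of its at most $t$ policies $\Theta(\epsilon^{-2}\log(2t))$ times. Consider the event that some policy visits $s$ with empirical frequency at least $\mu(s)-3\epsilon/4$.

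In the true experiment this event has probability at least $0.6$. In the null experiment, each episode visits $s$ with conditional probability at most $\lambda(s)+\eta\le\mu(s)-7\epsilon/8$. By Azuma's inequality the event has probability at most $0.1$ there. Hence $\Delta\ge1/2$ in Lemma D.1.

The totals $N$ and $Q$ are polynomial in $t$ and $1/\epsilon$. Taking $J=64H^2Q$ gives $\eta\ge1/(12NH^2)$. As before, $t$ can be chosen polynomial. ∎

## E Proofs for the Examples

Throughout, fix a lumping of defect $\eta$. A policy of the quotient can reach $z$ optimally and then play $a$, so

$$\bar\mu(z)\,\big(B(z,a)+F(z,a)\big)\le\eta.\tag{4}$$

**Lemma E.1.** *Suppose $\mu(s)\le C\lambda(s)+\beta$ for all states at levels up to $h\le H$. Then no policy of $\mathcal L$ reaches a color $z$ at level $h+1$ with probability above $\bar\mu(z)+HMK(C\eta+2\beta)$. If $h=H$, the loss is at most $H^2MK(C\eta+2\beta)$.*

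*Proof.* By (4) and $\varphi\le2$, every policy satisfies

$$\sum_{l\le h}\mathbb E\,\varphi(s_l,a_l)\le\sum_{s,a}\mu(s)\varphi(s,a)\le HMK(C\eta+2\beta),$$

where $s$ ranges over levels up to $h$.

Let $\bar V$ be the optimal value function of the quotient. Its Bellman inequality gives

$$R(s,a)+\sum_{z'}p^c(z'\mid s,a)\bar V(z')-\bar V(c(s))\le H\varphi(s,a).$$

Summing along a trajectory and taking expectations proves the bound on the loss. For the first statement, use the value function for reaching $z$. It lies in $[0,1]$, so the factor $H$ disappears. ∎

**Proof of Theorem 6.1.** An action sequence is a color policy. By Lemma 3.1, it reaches $s$ with probability at most $\lambda(s)+\eta$. Lemma E.1 with $\beta=C\eta$ bounds the loss by $3CH^2MK\eta$. ∎

**Proof of Theorem 6.2.** Suppose $\eta<\gamma_{\rm sep}\mu_{\min}^2/(4MK)$. We show by induction that all colors are singletons, so that the loss is zero.

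If this holds up to level $h$, then $\bar\mu=\mu$ at level $h$, and (4) gives $B\le\eta/\mu_{\min}$ there. Let $s'$ have color $z$ at level $h+1$. Its column $p(s'\mid\cdot,\cdot)$ has $\ell_1$ norm at least $\mu_{\min}$, and is within $MK\eta/\mu_{\min}$ of $\rho(s')\bar p(z\mid\cdot,\cdot)$.

The latter vector is therefore nonzero. After normalization, the two vectors are within $2MK\eta/\mu_{\min}^2<\gamma_{\rm sep}/2$. Two states of color $z$ would thus violate separability. ∎

**Proof of Theorem 6.3.** The perturbation multiplies each nonzero entry by at least $1-1/(2H)$. Afterwards, all nonzero entries and all $\mu(s)$ are at least $m=m_0/2$.

*Groups.* We partition levels $1,\dots,H$ into *groups*, using only the supports. The start state is a group by itself and is called an *anchor*. A *source* of a state $t$ is a pair $(G,a)$, where $G$ is a group of the previous level and $p(t\mid s,a)>0$ for some $s\in G$. A state with at least two sources is an anchor and forms its own group. The other states are grouped by their unique source.

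Tracing sources backward, each group $G$ has an anchor $s_G$ and an action word $w_G$, which is empty if $G$ is an anchor. Every path into $G$ passes through $s_G$ and then plays $w_G$. Conversely, a path that does so ends in $G$ exactly when it meets no further anchor.

Let $d_G(s)$ be the probability of reaching $s\in G$ from $s_G$ under $w_G$. Then $\mu(s)=\mu(s_G)d_G(s)$, so $d_G(s)\ge m$. For $i=(G,a)$, put

$$v_i(t)=\sum_{s\in G}d_G(s)\,p(t\mid s,a).$$

This is at least $m^2$ when $i$ is a source of $t$.

*Anticoncentration.* Let $t$ be an anchor and let $t'\ne t$ be in the same level. Fix a source $i=(G,a)$ of $t'$ and a source $j\ne i$ of $t$. Define

$$Y_{t,t'}=v_i(t')v_j(t)-v_i(t)v_j(t').$$

Choose $s\in G$ with $p(t'\mid s,a)>0$, and vary only the variable $\xi_{t'}$ of row $(s,a)$. Then $v_j$ is constant, $v_i(t)$ does not increase, and $v_i(t')$ increases at rate at least $\sigma m/2$.

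So $Y_{t,t'}$ is affine in this variable, with slope at least $\sigma m^3/2$. There are at most $HM^2$ pairs. With probability at least $1-\delta$, all of them satisfy

$$|Y_{t,t'}|>y_0:=\frac{\delta\sigma m^3}{4HM^2}.$$

*Induction.* On this event, take any lumping of defect $\eta\le\min\{my_0/24,\ m/(8HMK)\}$. We prove two statements by induction on the level:

- (a) Each anchor $t$ is alone in its color, and $\lambda(t)\ge\mu(t)-2HMK\eta$.
- (b) Each state $t$ has $\lambda(t)\ge\mu(t)/2$.

Both hold at level $1$. Assume they hold up to level $h<H$, and let $i=(G,a)$ with $G$ at level $h$.

Consider the color policy that reaches $\{s_G\}$ optimally in the quotient, and then plays $w_G$ and $a$. By Lemma 3.1, it reaches $s_G$ in $\mathcal L$ with some probability $P\ge\lambda(s_G)-\eta\ge m/4$.

By (a), the event of visiting $s_G$ and no later anchor through level $h$ is determined by the visible history. Its joint probability with $s_{h+1}=t$ is $Pv_i(t)$. Suppose $t$ and $t'$ share a color. Part 1 of Lemma 3.1 then shows that $(v_i(t),v_i(t'))$ is within $4\eta/m$, in each coordinate, of a multiple of $(\rho(t),\rho(t'))$.

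This holds for every $i$. If $t$ were an anchor, we would get $|Y_{t,t'}|\le24\eta/m\le y_0$, a contradiction. So anchors at level $h+1$ are alone in their colors. Lemma E.1 with $C=2$ and $\beta=0$ gives the rest of (a).

For any state $t\in G$ at level $h+1$, reach $\{s_G\}$ optimally in the quotient and then play $w_G$. In $\mathcal L$, this reaches $t$ with probability at least

$$\big(\mu(s_G)-2HMK\eta-\eta\big)\,d_G(t)\ge\mu(t)-3HMK\eta.$$

By Lemma 3.1, the same probability is at most $\lambda(t)+\eta$. Hence $\lambda(t)\ge\mu(t)-4HMK\eta\ge\mu(t)/2$, which is (b).

Lemma E.1 now bounds the loss by $2H^2MK\eta$. Therefore

$$\gamma_\epsilon\ge\min\Big\{\frac{\epsilon}{2H^2MK},\ \frac{m}{8HMK},\ \frac{\delta\sigma m^4}{96HM^2}\Big\}\ge\frac{\epsilon\,\delta\,\sigma\,m_0^4}{1536\,H^2M^2K}.\qquad∎$$
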